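\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\def\B{{\mathcal{B}}}
\def\E{{\mathcal{E}}}
\def\F{{\mathcal{F}}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}\medskip}

\title{A Short Convergence Analysis of Belief Propagation on Linear Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian belief propagation (GBP) estimates the unknowns of a linear Gaussian model by passing messages on its factor graph. Du, Ma, Wu, Kar, and Moura gave three convergence results for it: the message inverse variances converge geometrically to one positive limit from every nonnegative initialization; the belief means converge to the optimal estimate if and only if a certain spectral radius is less than one; and this condition holds when the graph has a single loop. We give a short, self-contained proof of all three. One matrix propagates the errors of the means exactly at every iteration, and its entrywise square is the Jacobian of the inverse variance update. Each result then follows from one row-sum bound. The rates obtained are explicit.
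\end{abstract}

\section{Introduction}
Let $y=Ax+z$, where $x\sim\mathcal N(0,W)$ and $z\sim\mathcal N(0,R)$ are independent and $W,R\succ0$ are diagonal. The posterior distribution of $x$ is Gaussian, with information matrix and mean
\begin{equation}\label{opt}
\Lambda=W^{-1}+A^TR^{-1}A,\qquad \mu=\Lambda^{-1}A^TR^{-1}y.
\end{equation}
Gaussian belief propagation (GBP) seeks the optimal estimate $\mu$ by local computations on a graph with one factor per observation. Its fixed points have the correct means \cite{WF}, but on a graph with loops it need not converge.

Du, Ma, Wu, Kar, and Moura \cite{Du} characterized its convergence; see \cite{DuVec} for their treatment of vector-valued variables. Their motivating example is
\begin{equation}\label{example}
A=\left[\begin{smallmatrix}
2/\sqrt6&0&1/\sqrt2&1/\sqrt3\\
1/\sqrt6&1/\sqrt3&0&0\\
0&1/\sqrt3&0&1/\sqrt3
\end{smallmatrix}\right],\qquad W=\mathrm{diag}(6,3,2,3),\qquad R=I.
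\end{equation}
Here $\Lambda$ fails the walk-summability condition of \cite{MJW}, yet GBP converges because the factor graph has only one loop.

The argument in \cite{Du} has several stages. Brouwer's theorem gives a fixed point of the inverse variances, and further arguments give uniqueness, convergence, and a geometric rate outside a neighborhood of the limit. The means are then analyzed with the inverse variances frozen at that limit. Optimality of the limiting means is quoted from earlier work.

Later papers offer other routes to parts of this. Geometric convergence of the inverse variances can be drawn from the theory of positive concave mappings \cite{PC}, and is also established in \cite[Theorem 6.3]{Cheng}. Li and Wu \cite{LW} study high-order factorizations and asynchronous schedules. (For these three papers we compare statements only.) Closest to our analysis is that of Marelli, Sui, Fu, and Sun \cite{MSFS}, who treat pairwise measurements of vector variables under a dominance assumption and a prescribed initialization. Their rate constant, defined at the fixed point, is the counterpart of our constant $c$ below. They use it both for the variances and, through a row bound on a normalized update matrix, for a single loop.

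Three other ideas that we use have earlier sources. Bounding a gradient in logarithmic coordinates is the method applied in \cite{BGKNT} to the recursion for matchings, which has the same form as the inverse variance update. For pairwise models, the linearization in \cite[Section 4.1]{CH} shows that the variance coefficients are the squares of the mean coefficients. Comparing the slope of a message with the slope of its factor at the optimum comes from Moallemi and Van Roy \cite{MVR}.

In this paper, we combine these ideas into two short computations, Propositions~\ref{prop1} and~\ref{prop2}, from which all the theorems of \cite{Du} follow. The first gives existence, uniqueness, convergence, and a global rate in one application of Banach's theorem. The second is a homogeneous recursion for the error relative to $\mu$ that holds while the inverse variances are still changing. There is thus no forcing term to control, and optimality needs no separate proof. We also show that convergence of the beliefs to $\mu$ forces convergence of the messages. The necessity part of \cite[Theorem 5]{Du} requires this step, which is not spelled out there. Apart from Banach's theorem, we use only the mean value inequality and elementary linear algebra.

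\section{GBP on the Linear Gaussian Model}
The factor graph has a node $i$ for each scalar variable $x_i$, a node $f_n$ for each scalar observation $y_n$, and the edge set $\E=\{(n,i):A_{n,i}\neq0\}$. We write $\B(i)$ and $\B(f_n)$ for the sets of neighbors, and $W_i$ and $R_n$ for the diagonal entries of $W$ and $R$. Any finite bipartite graph is allowed, so the networks of \cite{Du} are included. Throughout, $\sum_{j\ne i}$ runs over $j\in\B(f_n)\setminus i$, and $\sum_{k\ne n}$ runs over $f_k\in\B(j)\setminus f_n$.

Each message consists of an inverse variance $J$ and a mean $v$. An \emph{initialization} is any choice of $J^{(0)}_{f_n\to i}\ge0$ and $v^{(0)}_{f_n\to i}\in\mathbb R$ for $(n,i)\in\E$. At iteration $\ell\ge1$, the variables send
\begin{equation}\label{v2f}
J^{(\ell)}_{j\to f_n}=W_j^{-1}+\sum_{k\ne n}J^{(\ell-1)}_{f_k\to j},\qquad
v^{(\ell)}_{j\to f_n}=\frac{1}{J^{(\ell)}_{j\to f_n}}\sum_{k\ne n}J^{(\ell-1)}_{f_k\to j}v^{(\ell-1)}_{f_k\to j}.
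\end{equation}
With $M^{(\ell)}_{n,i}=R_n+\sum_{j\ne i}A_{n,j}^2/J^{(\ell)}_{j\to f_n}$, the factors reply with
\begin{equation}\label{f2v}
J^{(\ell)}_{f_n\to i}=\frac{A_{n,i}^2}{M^{(\ell)}_{n,i}},\qquad
v^{(\ell)}_{f_n\to i}=\frac1{A_{n,i}}\Big(y_n-\sum_{j\ne i}A_{n,j}v^{(\ell)}_{j\to f_n}\Big).
\end{equation}
The belief at $i$ has variance and mean
\begin{equation}\label{belief}
P_i^{(\ell)}=\Big[W_i^{-1}+\sum_{f_n\in\B(i)}J^{(\ell)}_{f_n\to i}\Big]^{-1},\qquad
\mu_i^{(\ell)}=P_i^{(\ell)}\sum_{f_n\in\B(i)}J^{(\ell)}_{f_n\to i}v^{(\ell)}_{f_n\to i}.
\end{equation}

\section{Convergence Analysis of GBP}
Collect the factor-to-variable inverse variances in a vector $J\in[0,\infty)^{\E}$. Equations (\ref{v2f}) and (\ref{f2v}) define $J_{j\to f_n}$ and $M_{n,i}$ as functions of $J$, and they give
\[
J^{(\ell)}=\F(J^{(\ell-1)}),\qquad \F_{n,i}(J)=A_{n,i}^2/M_{n,i}.
\]
For $j\in\B(f_n)\setminus i$ and $f_k\in\B(j)\setminus f_n$, put
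\begin{equation}\label{G}
\pi_{n,i,j}(J)=\frac{A_{n,j}^2}{M_{n,i}J_{j\to f_n}},\qquad
G_{(n,i),(k,j)}(J)=\frac{A_{n,i}A_{n,j}}{M_{n,i}J_{j\to f_n}}.
\end{equation}
All other entries of the $\E\times\E$ matrix $G(J)$ are zero. Our bounds are in terms of
\[
c=\max_n\frac{\sum_jA_{n,j}^2W_j}{R_n+\sum_jA_{n,j}^2W_j}<1,
\]
the largest fraction of the variance of an observation that is due to the signal.

\subsection{Convergence of the Message Inverse Variances}

\begin{proposition}\label{prop1}
The following hold for all $J\ge0$ and all edges $e=(n,i)$ and $e'$.

\smallskip
\noindent P \ref{prop1}.1: $\sum_{j\ne i}\pi_{n,i,j}=1-R_n/M_{n,i}\le c$.

\smallskip
\noindent P \ref{prop1}.2: $\partial\F_e/\partial J_{e'}=G_{e,e'}^2$.

\smallskip
\noindent P \ref{prop1}.3: $\sum_{e'}G_{e,e'}^2J_{e'}\le c\,\F_e(J)$.
\end{proposition}

\noindent Proof: The equality in P~\ref{prop1}.1 is the definition of $M_{n,i}$, and the inequality follows from $J_{j\to f_n}\ge W_j^{-1}$. P~\ref{prop1}.2 is the chain rule. Finally,
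\[
\sum_{e'}\frac{G_{e,e'}^2J_{e'}}{\F_e(J)}
=\sum_{j\ne i}\pi_{n,i,j}\,\frac{\sum_{k\ne n}J_{f_k\to j}}{J_{j\to f_n}}\le c,
\]
because each of the last fractions is at most $1$. \QEDA

\begin{definition}
The part metric on positive vectors, or equivalently on positive diagonal matrices, is $\mathrm d(J,J')=\max_e|\log J_e-\log J'_e|$.
\end{definition}

The following statement contains Theorems 1 and 2 of \cite{Du}.

\begin{theorem}\label{var}
For all $J,J'>0$, we have $\mathrm d(\F(J),\F(J'))\le c\,\mathrm d(J,J')$. The map $\F$ has exactly one nonnegative fixed point $J^*$, which is positive. For every $J^{(0)}\ge0$ and $\ell\ge1$,
\[
\mathrm d(J^{(\ell)},J^*)\le c^{\ell-1}\log\frac1{1-c}.
\]
\end{theorem}

\noindent Proof: By P~\ref{prop1}.2, the Jacobian of the map $\log J\mapsto\log\F(J)$ has entries $G_{e,e'}^2J_{e'}/\F_e(J)\ge0$. By P~\ref{prop1}.3, its row sums are at most $c$. The map is therefore a $c$-contraction of $\mathbb R^{\E}$ in the maximum norm, and Banach's theorem gives a unique positive fixed point $J^*$.

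By P~\ref{prop1}.1, for every $J\ge0$ the value $\F_{n,i}(J)$ lies between $(1-c)A_{n,i}^2/R_n$ and $A_{n,i}^2/R_n$. Hence every nonnegative fixed point is positive, and $\mathrm d(J^{(1)},J^*)\le\log\frac1{1-c}$. \QEDA

The advice on initialization in \cite{Du} also follows. Let $L=\F(0)$ and $U_{n,i}=A_{n,i}^2/R_n$. By P~\ref{prop1}.2, $\F$ is monotone, so $L\le J^*\le U$. Thus the iterates from $L$ stay between $J^*$ and the iterates from any smaller starting point, and likewise for $U$ and any larger starting point.

\subsection{Convergence of the Message Means}
We measure the messages against the optimal estimate. Let $r=R^{-1}(y-A\mu)$, so that (\ref{opt}) reads
\begin{equation}\label{normal}
W_j^{-1}\mu_j=\sum_{f_k\in\B(j)}A_{k,j}r_k.
\end{equation}
Define the error on the edge $(n,i)$ by
\begin{equation}\label{err}
\epsilon^{(\ell)}_{n,i}=J^{(\ell)}_{f_n\to i}\big(v^{(\ell)}_{f_n\to i}-\mu_i\big)-A_{n,i}r_n.
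\end{equation}
This is the logarithmic derivative in $x_i$ of the message minus that of the factor $p(y_n|x)$, both taken at $x=\mu$.

\begin{proposition}\label{prop2}
The following hold for every initialization.

\smallskip
\noindent P \ref{prop2}.1: $\mu_i^{(\ell)}-\mu_i=P_i^{(\ell)}\sum_{f_n\in\B(i)}\epsilon^{(\ell)}_{n,i}$ for $\ell\ge0$.

\smallskip
\noindent P \ref{prop2}.2: $\epsilon^{(\ell)}=-G(J^{(\ell-1)})\,\epsilon^{(\ell-1)}$ for $\ell\ge1$.
\end{proposition}

\noindent Proof: Summing (\ref{err}) over the factors adjacent to a variable and using (\ref{belief}) and (\ref{normal}) gives P~\ref{prop2}.1. The same sum with one factor omitted gives, by (\ref{v2f}),
\begin{equation}\label{cavity}
J^{(\ell)}_{j\to f_n}\big(v^{(\ell)}_{j\to f_n}-\mu_j\big)=-A_{n,j}r_n+\sum_{k\ne n}\epsilon^{(\ell-1)}_{k,j}.
\end{equation}
By (\ref{f2v}), the definition of $r$, and (\ref{cavity}),
\begin{align*}
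A_{n,i}\big(v^{(\ell)}_{f_n\to i}-\mu_i\big)
&=R_nr_n-\sum_{j\ne i}A_{n,j}\big(v^{(\ell)}_{j\to f_n}-\mu_j\big)\\
&=M^{(\ell)}_{n,i}r_n-\sum_{j\ne i}\frac{A_{n,j}}{J^{(\ell)}_{j\to f_n}}\sum_{k\ne n}\epsilon^{(\ell-1)}_{k,j}.
\end{align*}
Multiplying by $A_{n,i}/M^{(\ell)}_{n,i}$ gives P~\ref{prop2}.2. \QEDA

Let a star denote evaluation at $J^*$. The criterion of \cite{Du} concerns the spectral radius $\rho(Q)$ of the matrix whose nonzero entries are
\[
Q_{(n,j),(k,z)}=\frac{A_{k,j}A_{k,z}}{J^*_{j\to f_n}M^*_{k,j}},\qquad
f_k\in\B(j)\setminus f_n,\quad z\in\B(f_k)\setminus j.
\]
The matrices $Q$ and $G^*$ perform the two halves of an iteration in opposite orders. Indeed, $Q=BC$ and $G^*=CB$, where
\[
(Bu)_{n,j}=\frac1{J^*_{j\to f_n}}\sum_{k\ne n}u_{k,j},\qquad
(Cu)_{n,i}=\frac{A_{n,i}}{M^*_{n,i}}\sum_{j\ne i}A_{n,j}u_{n,j}.
\]
Hence $\rho(Q)=\rho(G^*)$. We now obtain Theorem 3 of \cite{Du}, without freezing the inverse variances.

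\begin{theorem}\label{mean}
The following are equivalent:
\begin{enumerate}
\item[(a)] $\rho(Q)<1$;
\item[(b)] $\epsilon^{(\ell)}\to0$ for every initialization;
\item[(c)] the message means converge, and their limits are the same for every initialization.
\end{enumerate}
Moreover, $\epsilon^{(\ell)}=O(q^\ell)$ for every $q>\rho(Q)$.
\end{theorem}

\noindent Proof: Given $q>\rho(G^*)$, choose an induced matrix norm with $\|G^*\|<q$. By Theorem~\ref{var}, $\|G(J^{(\ell)})\|<q$ for all large $\ell$. Then P~\ref{prop2}.2 gives $\epsilon^{(\ell)}=O(q^\ell)$, so (a) implies (b). Equations (\ref{err}) and (\ref{cavity}), with Theorem~\ref{var}, show that (b) implies (c).

Assume (c), and take $J^{(0)}=J^*$. As $v^{(0)}$ varies, $\epsilon^{(0)}$ ranges over $\mathbb R^{\E}$, and $\epsilon^{(\ell)}=(-G^*)^\ell\epsilon^{(0)}$. These sequences have a common limit, which is $0$ because $\epsilon^{(0)}=0$ is allowed. Thus $(G^*)^\ell\to0$, which gives (a). \QEDA

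The single-loop result, Theorem 4 of \cite{Du}, is a second use of P~\ref{prop1}.3.

\begin{theorem}\label{loop}
If the factor graph consists of a single loop with trees attached, then $\rho(Q)\le\sqrt c<1$. Consequently, all messages converge to limits that do not depend on the initialization.
\end{theorem}

\noindent Proof: The matrix $H_{e,e'}=G^*_{e,e'}\sqrt{J^*_{e'}/J^*_e}$ is similar to $G^*$. By P~\ref{prop1}.3 at $J^*=\F(J^*)$, its entries have modulus at most $\sqrt c$.

A nonzero entry $H_{(n,i),(k,j)}$ corresponds to a path $i,f_n,j,f_k$ in the factor graph. A nonzero cyclic product $H_{e_1,e_2}H_{e_2,e_3}\cdots H_{e_m,e_1}$ therefore corresponds to a closed walk that, read cyclically, never reverses a step. Such a walk stays on the loop, since otherwise it would reverse at a node farthest from the loop.

Entries of $H$ occur in the permutation expansion of $\det(\lambda I-H)$ only through cyclic products. We may thus set to zero every entry whose path is not contained in the loop, without changing the eigenvalues. At most one nonzero entry remains in each row, because along the loop $i,f_n$ determine $j,f_k$. The maximum absolute row sum is now at most $\sqrt c$, and hence so is the spectral radius. The last assertion follows from Theorems~\ref{var} and~\ref{mean}. \QEDA

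For the example (\ref{example}), $c=6/7$, so $\rho(Q)\le\sqrt{6/7}$.

\subsection{Convergence of the Belief Variances and Means}
It remains to prove Corollary 1 and Theorem 5 of \cite{Du}. Let $P_i^*>0$ be the variance in (\ref{belief}) evaluated at $J^*$.

\begin{corollary}\label{belvar}
For every initialization and every $\ell\ge1$,
\[
\big|\log P_i^{(\ell)}-\log P_i^*\big|\le\mathrm d(J^{(\ell)},J^*)\le c^{\ell-1}\log\frac1{1-c}.
\]
\end{corollary}

\noindent Proof: If every term in a sum of positive numbers changes by a factor in $[\alpha^{-1},\alpha]$, then so does the sum. Apply this to $1/P_i^{(\ell)}$ and use Theorem~\ref{var}. \QEDA

By P~\ref{prop2}.1, a belief mean depends only on the sum of the errors that enter its variable. For necessity, we must therefore exclude errors that persist while cancelling in these sums. P~\ref{prop1}.1 does this.

\begin{theorem}\label{main}
We have $\mu_i^{(\ell)}\to\mu_i$ for every $i$ and every initialization if and only if $\rho(Q)<1$. In that case, $\mu_i^{(\ell)}-\mu_i=O(q^\ell)$ for every $q>\rho(Q)$. The condition holds whenever the factor graph is a single loop with trees attached.
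\end{theorem}

\noindent Proof: Sufficiency and the rate follow from P~\ref{prop2}.1, the bound $P_i^{(\ell)}\le W_i$, and Theorem~\ref{mean}. The last assertion is Theorem~\ref{loop}.

For necessity, consider any initialization from which the belief means converge to $\mu$. By P~\ref{prop2}.1 and Corollary~\ref{belvar},
\[
g_j^{(\ell)}:=\sum_{f_k\in\B(j)}\epsilon^{(\ell)}_{k,j}\to0\qquad\text{for every }j.
\]
Put $u_{n,i}=\epsilon_{n,i}/A_{n,i}$. Substituting $\sum_{k\ne n}\epsilon_{k,j}=g_j-A_{n,j}u_{n,j}$ into P~\ref{prop2}.2 gives
\[
u^{(\ell+1)}_{n,i}=\sum_{j\ne i}\pi_{n,i,j}(J^{(\ell)})\Big(u^{(\ell)}_{n,j}-\frac{g_j^{(\ell)}}{A_{n,j}}\Big).
\]
By P~\ref{prop1}.1, $\|u^{(\ell+1)}\|_\infty\le c\,\|u^{(\ell)}\|_\infty+o(1)$. Since $c<1$, it follows that $u^{(\ell)}\to0$, and so $\epsilon^{(\ell)}\to0$. If this happens for every initialization, Theorem~\ref{mean} gives $\rho(Q)<1$. \QEDA

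\section{Conclusions}
We have proved the convergence theorems of \cite{Du} directly from the GBP update equations. Because every observation contains noise, the weights $\pi_{n,i,j}$ sum to at most $c<1$. This bound makes the inverse variance update a contraction, gives $\rho(Q)\le\sqrt c$ on a single loop, and shows that the messages converge whenever the belief means converge to $\mu$. Optimality of the limit is built into the choice of error variables. As in \cite{Du}, the variables and observations are scalar; we make no claim about the vector-valued model of \cite{DuVec}.

\end{document}
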